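# A short proof of the quantum query speed-ups for unsupervised learning

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the quantum speed-ups of Aïmeur, Brassard and Gambs for minimum spanning tree clustering, divisive clustering, standard and distributed $k$-medians, neighbourhood graphs, outlier detection and the initialization of cluster centres. All the upper bounds come from one identity between inner products, applied to classical algorithms that scan their data in random order. The proof uses no quantum search, semidefinite program or composition theorem. As in the original work, we count queries or communicated qubits, not gates. The whole output is correct except with an arbitrarily small constant probability. One original statement needs correction: the gain for divisive clustering is $\Omega(n/\log n)$ on balanced hierarchies, but only $\Theta(\sqrt n)$ in the worst case.

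**Keywords** Unsupervised learning · Clustering · Quantum query complexity · Decision trees

## 1 Introduction

Picture a surveyor who must join a million villages by the cheapest network of roads, and who examines the possible roads in random order. At first nearly every road improves her plan. Later almost none does, yet she pays in full for each measurement. Could a quantum computer charge her less for the measurements whose outcome she can guess?

It can: a test that succeeds with probability at most $p$ may be charged $O(\sqrt p)$ queries. We prove this rule directly and deduce the main result of Aïmeur, Brassard and Gambs (2013), hereafter ABG. That paper singles out no one theorem, so we take its main result to be the whole list of speed-ups in its Theorems 3–9.

The original proofs rest on Grover's algorithm, its extension to an unknown number of solutions (Boyer et al. 1998), minimum finding (Dürr and Høyer 1996) and the work of Dürr et al. (2004). The last of these needs a progress lemma for finding several minima at once, followed by Borůvka's algorithm with a schedule of error probabilities.

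A second approach converts classical decision trees into quantum algorithms (Lin and Lin 2016; Beigi and Taghavi 2020; Cornelissen et al. 2022). The closest work to ours, and the simplest treatment we know, is that of Lee and Santha (2026). They recover the bounds for minima and spanning trees by scanning in random order, with weights that depend on the position in the scan. *That scan and those weights, which make up our Lemma 2, are theirs.* To reach a quantum algorithm, they construct a solution of the dual adversary program and appeal to the general theorem that turns such solutions into algorithms. Subroutine calls are handled by composing solutions.

Our simplification replaces these three steps by Lemma 1, whose proof writes down the states of the algorithm and checks one inner product. We split each step of the scan into a yes/no bet and a plain read, after which a single real coefficient per node of the path suffices. By comparison, the construction of Beigi and Taghavi for non-binary inputs uses two families of vectors in a tensor product of four spaces. We borrow from Yolcu (2022) and Belovs and Yolcu (2023) the devices of summing the states that precede the queries, interpolating inner products linearly, and discarding a small "catalyst" vector. We prove what we need of these devices.

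Our algorithms have the same outputs as those of ABG but are different circuits, and we do not bound their gate counts. We do bound the error of each entire computation, whose accumulation over subroutine calls ABG do not analyse. We also treat all cluster sizes, where ABG examine two extreme cases. This reveals that their Theorem 4 is false for some hierarchies between the extremes, and we prove its correct form.

Section 2 recalls two elementary facts, and Sect. 3 contains the core of the proof. Sections 4, 5 and 6 apply it to spanning trees, divisive clustering and $k$-medians. Section 7 covers the preprocessing tools, and Sect. 8 concludes.

## 2 Two facts from quantum information processing

All spaces are finite-dimensional. An input $D$ is accessed through an oracle $\mathsf O:|q,b\rangle\mapsto|q,b+D(q)\rangle$, with addition in a finite abelian group. A quantum algorithm alternates $\mathsf O$ with unitaries that do not depend on $D$, and then measures.

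**Fact 1** *If two finite families $(a_i)$ and $(b_i)$ in the same space satisfy $\langle a_i,a_j\rangle=\langle b_i,b_j\rangle$ for all $i,j$, then one unitary maps every $a_i$ to $b_i$.*

Indeed, $\sum\lambda_ia_i\mapsto\sum\lambda_ib_i$ preserves norms, so it is well defined and extends to a unitary.

**Fact 2** (Bennett 1973) *If $f(D)$ can be computed with $c$ classical queries, then a quantum circuit with $2c$ queries maps $|0\rangle$ to $|f(D)\rangle$, leaving its workspace blank.*

The circuit computes reversibly, copies the answer and runs backwards. An inverse query is a query with $b$ negated before and after.

## 3 Quantizing a classical procedure

### 3.1 Black-box model and prices

The dataset is $D=\{x_1,\dots,x_n\}$, and query $(i,j)$ returns $Dist(x_i,x_j)$. Distances are symmetric, vanish for $i=j$, and lie in a known finite set of non-negative numbers. Following ABG, *time* means number of queries. *With high probability* means with probability at least $1-\varepsilon$ for any fixed $\varepsilon>0$, on which the implied constants may depend. Ties are always broken by a fixed order.

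**Definition 1** (Procedure and price) A *question of cost $c$* is a function of $D$ computable with $c$ classical queries. A *procedure* is a terminating classical algorithm, possibly randomized, that learns about $D$ only through questions. It asks each question in one of two ways.

- A *read* may have any answer. Its price is $c$.
- A *bet* has answer yes or no, and has *odds* $w>0$ chosen beforehand. Its price is $cw$ if the answer is no, and $c/w$ if it is yes.

The *price* of a run is the sum of these prices. Its *transcript* is the list of its questions and answers.

### 3.2 Simulation and selection

**Lemma 1** (Simulation) *For every procedure and integer $T\ge1$, there is a $T$-query quantum algorithm that tosses the procedure's coins and returns the resulting transcript, except with probability at most $8P/T$. Here $P$ is the expected price on the given dataset.*

*Proof* It suffices to fix the coins and average afterwards. The procedure is then a finite tree, in which $D$ follows a path to a leaf $\ell$. Primes will refer to an arbitrary second dataset.

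For a question $v$ of cost $c_v$, let $\psi_{v,1},\dots,\psi_{v,2c_v}$ be the states just before the queries in the circuit of Fact 2. The inner product between the runs of that circuit on $D$ and $D'$ starts at 1 and changes only at queries. It ends at 1 if the answers agree and at 0 otherwise. Hence, with $I\{\cdot\}$ the indicator function,

$$\sum_s\Big(\langle\psi_{v,s},\psi'_{v,s}\rangle-\langle\mathsf O\psi_{v,s},\mathsf O'\psi'_{v,s}\rangle\Big)=I\{\text{the answers to }v\text{ differ}\}.\tag{1}$$

Along the path of $D$, let $\alpha_v$ be $1$ at a read, $\sqrt w$ at a bet answered no, and $1/\sqrt w$ at a bet answered yes. Put

$$u=\sum_{v\text{ on the path}}\alpha_v\sum_s|v,s\rangle\otimes\psi_{v,s},\qquad\text{so that}\quad\|u\|^2=2P.$$

Only questions common to both paths contribute to $\langle u,u'\rangle$ and $\langle\mathsf Ou,\mathsf O'u'\rangle$. Their answers agree, except at the node where the paths fork, if there is one. At that node $\alpha_v\alpha'_v=1$. By (1),

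$$\langle u,u'\rangle-\langle\mathsf Ou,\mathsf O'u'\rangle=1-I\{\ell=\ell'\}.\tag{2}$$

Take new orthonormal states $|\mathrm{start}\rangle$ and $|\ell\rangle$, one for each leaf, that every oracle fixes (let them query $Dist(x_1,x_1)=0$). For $0\le j\le T$, define

$$\phi_j=\sqrt{T-j}\,|\mathrm{start}\rangle+\sqrt j\,|\ell\rangle+u.$$

For $j<T$, equation (2) gives

$$\langle\mathsf O\phi_j,\mathsf O'\phi'_j\rangle=(T-j-1)+(j+1)\,I\{\ell=\ell'\}+\langle u,u'\rangle=\langle\phi_{j+1},\phi'_{j+1}\rangle .$$

By Fact 1, one unitary $U_j$ maps $\mathsf O\phi_j$ to $\phi_{j+1}$ for all datasets. The $T$-query circuit $A=U_{T-1}\mathsf O\cdots U_0\mathsf O$ therefore maps $\phi_0$ to $\phi_T$, which means that

$$A|\mathrm{start}\rangle-|\ell\rangle=(u-Au)/\sqrt T.$$

Measuring $A|\mathrm{start}\rangle$ gives $\ell$ except with probability at most $4\|u\|^2/T=8P/T$. □

It remains to design classical procedures of low price, and one subroutine serves throughout. Consider $N$ items, each with a key that is a question of cost $c$. For a set $X$ of items, let $\mathrm{Best}(X)$ be either

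- the $r$ items of $X$ with smallest keys (all of $X$ if $|X|<r$), or
- the minimum spanning forest of $X$, when the items are edges on $r+1$ vertices and the keys are their weights.

In both cases $|\mathrm{Best}(X)|\le r$.

> **Algorithm 1** select
>
> Put the items in uniformly random order $e_1,\dots,e_N$ and set $B=\emptyset$
> **for** $i=1$ to $N$ **do**
> &emsp;Bet, with odds $\sqrt{r/i}$, on whether $e_i\in\mathrm{Best}(B\cup\{e_i\})$
> &emsp;**if** yes **then** read the key of $e_i$ and replace $B$ by $\mathrm{Best}(B\cup\{e_i\})$
> **end for**
> Return $B$ with its keys

**Lemma 2** (Selection, after Lee and Santha 2026) *Procedure* select *returns* $\mathrm{Best}$ *of all the items, at expected price at most $6c\sqrt{rN}$.*

*Proof* The keys in $B$ have been read, so each bet has cost $c$. In both cases, $\mathrm{Best}(X)$ is obtained by taking items greedily in order of key. An item rejected from $X$ is rejected from every superset of $X$, and deleting rejected items changes nothing. By induction, $B=\mathrm{Best}(X_i)$ after step $i$, where $X_i=\{e_1,\dots,e_i\}$, and the answer is yes exactly when $e_i\in\mathrm{Best}(X_i)$.

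Given the set $X_i$, the item $e_i$ is uniform in it. With $w=\sqrt{r/i}$, the probability $p$ of yes thus satisfies $p\le\min(1,w^2)\le w$. Step $i$ has expected price at most $c(w+p/w+p)\le3c\sqrt{r/i}$. Finally, $\sum_{i\le N}i^{-1/2}\le2\sqrt N$. □

These lemmas give the three subroutines of ABG. A farthest pair takes time $O(n)$, the $k$ nearest neighbours of a point take $O(\sqrt{kn})$, and a median takes $O(n^{3/2})$, since its key has cost $n$. When a procedure makes many selections, even adaptively, we add their prices and apply Lemma 1 *once*, so errors do not accumulate.

### 3.3 Stopping when the price is unknown

Choosing $T$ requires a bound on the price. The next lemma is needed only when no good bound is known in advance, as with an unknown number of iterations.

**Lemma 3** (Stopping) *Suppose that on each dataset $D$ a procedure is always correct, has expected price at most $P=P(D)$, and satisfies $\sum_vc_v^2\le MP$ on every run, where $M$ is known and $1\le M\le P$. Then a quantum algorithm is correct with high probability and takes $O(P)$ expected time.*

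*Proof* A claimed transcript with $\sum_vc_v^2=V^2$ can be checked at price at most $2V$. For each of its questions in turn, bet with odds $c_v/V$ on whether the true answer differs from the claimed one, and stop at the first yes.

Fix a large constant $K$. For $T=M,2M,4M,\dots$, obtain a candidate transcript from Lemma 1, using fresh coins and $\lceil KT\rceil$ queries. Retain it if $V^2\le MT$. In that case, simulate its check with $\lceil KT\rceil$ more queries, and stop if it passes.

In the round $T=2^jM$, the check errs with probability at most $16V/(KT)\le16\cdot2^{-j/2}/K$. These probabilities sum to $O(1/K)$. Once $T\ge P$, a round fails to stop with probability at most $24/K\le1/4$, while $T$ only doubles. The expected time is therefore $O(KP)$. □

## 4 Minimum spanning tree clustering

Deleting the $k-1$ heaviest edges of a minimum spanning tree leaves $k$ clusters. It is therefore enough to find the tree with its weights. The following bounds are due to Dürr et al. (2004).

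**Theorem 1** (Minimum spanning tree) *With high probability, a minimum spanning tree on $n$ points and its weights can be found in $O(n^{3/2})$ time. Every quantum algorithm that finds such a tree with probability at least $2/3$ needs $\Omega(n^{3/2})$ time.*

*Proof* For the upper bound, apply Lemmas 2 and 1 with $N=\binom n2$, $r=n-1$ and $c=1$.

The lower bound uses the method of Ambainis (2002). Divide the points into $h\ge2$ hubs and $m=n-h$ others, and let $f$ assign a hub to each of the others. Put distance 1 between any two hubs and between each $i$ and $f(i)$, and distance 2 elsewhere. Every minimum spanning tree reveals $f$.

Let $\psi_f$ be the state of the algorithm and $F=h^m$. Sum $\langle\psi_f,\psi_g\rangle$ over the $Fm(h-1)$ ordered pairs $(f,g)$ that differ at exactly one point $i$. Each term starts at 1. It ends with modulus at most $2\sqrt2/3$, because the two final states can be told apart with probability $2/3$.

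Let $a_f(i,j)$ be the norm of the part of $\psi_f$ that queries the distance between $i$ and hub $j$, so that $\sum_{i,j}a_f(i,j)^2\le1$. One query changes a term by at most

$$2a_f(i,f(i))\,a_g(i,f(i))+2a_f(i,g(i))\,a_g(i,g(i)).$$

Summed over all pairs, $\sum a_f(i,f(i))^2\le(h-1)F$ and $\sum a_g(i,f(i))^2\le F$. By symmetry and Cauchy–Schwarz, one query changes the whole sum by at most $4F\sqrt{h-1}$. Thus $\Omega(m\sqrt{h-1})$ queries are needed. Take $h=\lceil n/2\rceil$. □

## 5 Divisive clustering

Divisive clustering splits a cluster by taking a farthest pair as seeds and attaching every other point to the nearer seed. It then recurses on both parts. ABG leave the stopping test unspecified and do not charge for it. On a cluster of size $m$, we allow any test that uses the farthest pair and $O(m)$ distances, such as a threshold on size or diameter.

Let $W=\sum m$ and $C=\sum m^2$, both summed over the clusters of the hierarchy. The classical version, which tries all pairs in each cluster, takes $\Theta(C)$ time. As in ABG, the *gain* is the time of the classical version divided by the quantum time.

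**Theorem 2** (Divisive clustering) *With high probability, the hierarchy can be computed in $O(W)$ expected time. If its depth is $O(\log n)$, this is $O(n\log n)$ and the gain is $\Omega(n/\log n)$. If it has $\Omega(n)$ splits, each detaching $O(1)$ points, the gain is $\Omega(n)$. For every hierarchy, the gain is $\Omega(\sqrt n)$.*

*Proof* In a cluster of size $m$, select the farthest pair with $N=\binom m2$ and $r=c=1$, using negated distances as keys. Then read, one at a time, the $O(m)$ distances needed to test and split the cluster. The total expected price is $O(W)$, and $\sum_vc_v^2=O(C)=O(nW)$. Apply Lemma 3 with $M=n$.

In the first case, $W=O(n\log n)$ and $C\ge n^2$. In the second, $W=O(n^2)$ and $C=\Omega(n^3)$. In general there are fewer than $2n$ clusters, so $W\le\sqrt{2nC}$ and $C/W\ge\sqrt{n/2}$. □

Theorem 4 of ABG asserts a gain of $\Omega(n/\log n)$ for every hierarchy, having checked the two extreme cases. The following example refutes this.

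Let $n=s^2$, with $s$ a power of two. Form a hierarchy by halving clusters until their size is $s$, and then detaching one point at a time down to singletons. Define the distance between two distinct points as the size of the smallest cluster containing both. In any cluster, a farthest pair has one point in each child, and every point is nearer to the seed in its own child. Divisive clustering therefore reproduces this hierarchy.

Here $C=O(n^2+s\cdot s^3)=O(n^2)$, whereas $W\ge s\cdot s^2/2=n^{3/2}/2$. The algorithm of ABG spends $\Omega(W)$ queries on attaching points alone, so its gain is $O(\sqrt n)$.

## 6 *k*-medians

An iteration of $k$-medians attaches each point to its nearest centre, forming clusters of sizes $n_1,\dots,n_k$. It then moves the centre of each nonempty cluster to its *median*, the member with the least sum of distances to the other members. We allow any initial centres, and any stopping rule that depends on the successive centres and always terminates. The number $t\ge1$ of iterations need not be known beforehand.

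### 6.1 Standard version

Let $C$ be the sum over all iterations of $nk+\sum_in_i^2$. The classical version takes $\Theta(C)$ time.

**Theorem 3** (Standard $k$-medians) *With high probability, the output of $k$-medians can be computed in $O(C\sqrt{k/n})$ expected time. The gain is thus $\Omega(\sqrt{n/k})$, whatever the cluster sizes.*

*Proof* Consider one iteration, and put $C_1=nk+\sum_in_i^2\ge n^2/k$. Select the nearest centre of each point, with $N=k$ and $r=c=1$. Then select each median, with $N=c=n_i$ and $r=1$. By Lemma 2 and Cauchy–Schwarz, the expected price is at most

$$6n\sqrt k+6\sum_in_i^{3/2}\le12\sqrt{nC_1}\le12\,C_1\sqrt{k/n}.$$

The total is at most $P=12C\sqrt{k/n}$. Each cost is at most $n$ and the costs sum to at most $2C$, so $\sum_vc_v^2\le2nC$. Lemma 3 applies with $M=n\sqrt{n/k}$. □

For clusters of size $O(n/k)$, the medians contribute $O(tn^{3/2}/\sqrt k)$ to the price. This is the figure tabulated by ABG, who do not count the attachment step. For $k\le\sqrt n$ it also bounds our total time. For larger $k$, attachment cannot be neglected: taking the centres as hubs in the proof of Theorem 1 shows that it needs $\Omega((n-k)\sqrt k)$ queries.

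### 6.2 Distributed version

Alice and Bob now each hold part of a set of $n$ distinct points. As in ABG, a point is described by $O(d)$ bits, distances are computed from descriptions, and sums of distances fit in $O(\log S)$ bits, where $S$ is a known upper bound on those sums. Since the points are distinct, $\log n=O(d)$.

**Theorem 4** (Distributed $k$-medians) *With high probability, Alice and Bob can compute the output of $k$-medians with $O(t\sqrt{kn}\,(d+\log S))$ qubits of expected communication.*

*Proof* As in Buhrman et al. (1998), a round trip takes the place of a query. In one *exchange*, Alice sends a register of $O(d+\log S)$ qubits. Bob applies a fixed unitary $\mathsf E$ to this register and a sufficiently long private tape, and returns the register. According to an instruction in the message, $\mathsf E$ does one of three things.

- It does nothing.
- It *stores* a centre, by rotating the tape one cell and adding the centre's description to the first cell.
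- It adds to the message a requested value concerning Bob's points in a given cluster: their number, the description of the $j$th one (zero if there is none), or the sum of their distances to a described point. Clusters are defined by the last $k$ centres stored.

Alice learns the initial centres in $O(k)$ exchanges. In each iteration she stores the $k$ centres, reads Bob's $k$ counts and selects the median of each cluster. The key of a point is its sum of distances followed by its description, and has cost 2. An iteration thus has expected price $O(k+\sum_i\sqrt{n_i})=O(\sqrt{kn})$.

We apply the proof of Lemma 1 with $\mathsf E$ as the oracle and Bob's data as the input. A store is treated as a read with a single possible answer, whose one exchange is not undone. The state $|\mathrm{start}\rangle$ carries the blank tape, and each node or leaf carries the tape left by the stores that precede it. We must check that Alice can apply $U_j$ alone.

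Write $\mathsf E\phi_j=\sum_\tau a_\tau\otimes|\tau\rangle$ and $\phi_{j+1}=\sum_\tau b_\tau\otimes|\tau\rangle$, where $\tau$ is the content of the tape. In each vector, Alice's label ($\mathrm{start}$, $\ell$ or $(v,s)$) determines $\tau$ independently of Bob's data. Hence $\langle a_\tau,a'_\sigma\rangle=0=\langle b_\tau,b'_\sigma\rangle$ for $\tau\ne\sigma$. By (1), the nonzero contributions to $\langle b_\tau,b'_\tau\rangle-\langle a_\tau,a'_\tau\rangle$, in order along the common part of the two paths, are

- $-1$ at the blank tape, from $|\mathrm{start}\rangle$;
- $+1$ at the old tape and $-1$ at the new tape, from each store;
- $+1$ at the last tape, from the fork or the common leaf.

These cancel in consecutive pairs. Fact 1 therefore gives one unitary on Alice's side that maps every $a_\tau$ to $b_\tau$. After measuring, Alice announces the centres that define the final clusters, and each participant labels their own points. This proves the theorem when $t$ is prescribed.

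If $t$ is unknown, use Lemma 3 with $M=\sqrt{n/k}$, noting that $\sum_vc_v^2=\Theta(tn)$. A retained candidate has $O(T/\sqrt{kn})$ iterations. Before checking it, Alice sends all its centres classically, in $O(T)$ exchanges. The check then needs no stores, since each question can name its iteration. This adds only $O(d)$ bits to a message while $T\le n$. If $T$ comes to exceed $n$, Bob sends all his data instead, which costs at most $T$ exchanges. □

## 7 Preprocessing tools

### 7.1 Neighbourhood graph

The neighbourhood graph joins each point to its $k$ nearest neighbours.

**Theorem 5** (Neighbourhood graph) *With high probability, this graph and its edge lengths can be found in $O(\sqrt k\,n^{3/2})$ time.*

*Proof* Make one selection per point, with $N=n-1$, $r=k$ and $c=1$. The total expected price is at most $6n\sqrt{kn}$. Apply Lemma 1. □

### 7.2 Outliers

The *score* of a point is the sum of its distances to its $k$ nearest neighbours. The outliers are the points whose score exceeds a threshold, or else a prescribed number of points with the highest scores.

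**Theorem 6** (Outlier detection) *With high probability, all outliers can be found in $O(\sqrt k\,n^{3/2})$ time.*

*Proof* The output of Theorem 5 determines every score. □

### 7.3 Initial centres

Starting from a random point, ABG choose each new centre to maximize the sum of its distances to the earlier centres.

**Theorem 7** (Initialization) *With high probability, $k$ such centres can be found in $O(k^2\sqrt n)$ time.*

*Proof* Make $k-1$ successive selections, with $N=n$, $r=1$ and $c\le k$, using negated sums as keys. The total expected price is at most $6k^2\sqrt n$. Apply Lemma 1. □

## 8 Conclusion and open questions

Every upper bound above was obtained by adding the prices of classical selections. Identity (2) then turned the total into a quantum algorithm. Table 1 matches the results with the original statements.

**Table 1** Bounds proved here, each with constant error probability for the whole output

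| Problem | Theorem in ABG | Result |
|---|---|---|
| Minimum spanning tree | 3 | $\Theta(n^{3/2})$ queries |
| Divisive clustering | 4 (corrected) | Gain $\Omega(n/\log n)$ if balanced, $\Omega(\sqrt n)$ always |
| Standard $k$-medians | 5 | Gain $\Omega(\sqrt{n/k})$ |
| Distributed $k$-medians | 6 | $O(t\sqrt{kn}\,(d+\log S))$ qubits |
| Neighbourhood graph, outliers | 7, 8 | $O(\sqrt k\,n^{3/2})$ queries |
| Initial centres | 9 | $O(k^2\sqrt n)$ queries |

The bounds of Sects. 5 and 6 are stated in expectation. By Markov's inequality they also hold with high probability.

The unitaries supplied by Fact 1 need not have small circuits, so the algorithms based on Grover search remain preferable when gates are counted. We leave open whether the unitaries that arise from Algorithm 1 can be implemented with comparable efficiency.
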